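# A large tolerance makes the central divided difference method globally convergent on two classes of separable systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The derivative-free method of Hernández-Verón, Magreñán, Martínez and Singh replaces the Jacobian by a central divided difference of half-width $tol\,\|F(y)\|$, and imitates Newton's method when $tol$ is small. We ask what happens when $tol$ is large. We study systems in which, up to a constant left factor, every equation is a sum of functions of one variable. If these functions are convex or concave and their slopes satisfy a diagonal dominance condition, the undamped method converges from every starting point as soon as $tol\ge\mu/2$, where $\mu$ is an explicit bound for the inverses of the divided differences. The factor $1/2$ is optimal for this class, and off-center differences have no such threshold. A second global theorem covers symmetric positive definite systems with nondecreasing concave–convex diagonal nonlinearities. Convergence is quadratic if the functions have Lipschitz derivatives near the solution, and finite if they are affine there. The results apply to $Ax-B|x|=b$ whenever $\rho(|A^{-1}B|)<1$, and to $Ax+\max(x,0)=b$ whenever $A$ is symmetric positive definite. Newton's method can cycle on both families.

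**Keywords:** absolute value equations; central divided differences; derivative-free iterative processes; global convergence.

**Mathematics Subject Classification:** 65H10; 47J25; 90C33.

## 1 Introduction

Consider a system of nonlinear equations

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^m\to\mathbb R^m$ need not be differentiable. Newton's method

$$x_{n+1}=x_n-[F'(x_n)]^{-1}F(x_n),\qquad n\ge0, \tag{2}$$

with a generalized Jacobian at the kinks, is fast near a regular solution but may fail far from it. Steffensen's method avoids the derivative, usually at the price of an even smaller set of good starting points. To recover the accessibility of (2), Hernández-Verón, Magreñán, Martínez and Singh [7] proposed the iterative process

$$\begin{cases} y_0\ \text{given},\qquad h_n=tol\,\|F(y_n)\|,\\ y_{n+1}=y_n-[y_n-h_n\mathbf 1,\,y_n+h_n\mathbf 1;F]^{-1}F(y_n),\qquad n\ge0,\end{cases} \tag{3}$$

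where $\mathbf 1=(1,\dots,1)$ and $tol>0$. Their semilocal conditions become more demanding as $tol$ grows, and their experiments approach the basins of Newton's method as $tol\to0$.

We ask the opposite question. *Can a large value of $tol$ make (3) converge from every starting point on problems where Newton's method does not? If so, how large must it be?*

We work with separable systems

$$F(x)=P\,\Phi(x),\qquad \Phi_i(x)=\sum_{j=1}^m f_{ij}(x_j), \tag{4}$$

where $P$ is an invertible matrix and every $f_{ij}:\mathbb R\to\mathbb R$ is locally Lipschitz. Discretized Hammerstein and Urysohn equations have this form, and so do both test systems of [7]. For these operators the usual divided difference is $[u,v;F]=P\,([u_j,v_j;f_{ij}])_{i,j}$, where $[a,b;f]=(f(b)-f(a))/(b-a)$.

The answer is affirmative for two classes of such systems, one diagonally dominant (Theorem 3) and one symmetric and monotone (Theorem 14). Two features of (3) are responsible. Since the width involves the norm of the whole residual, a large $tol$ places the midpoint of the step between the two nodes in every coordinate. Since the difference is central, it then gives an exact identity at that midpoint which forces the error to contract.

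Global convergence of full Newton steps is classical for convex operators whose Jacobians have nonnegative inverses [11, §13.3]. Our conditions allow arbitrary off-diagonal signs and a mixture of convex and concave terms. The best studied problem without a sign structure is the absolute value equation $x-C|x|=b$; see the survey [8]. There, Newton's method is known to converge globally if $\|C\|_p<1/3$ [5], if $\rho(|C|)<1/3$ [6], or if $\|C\|_\infty<1/2$ or $C$ has certain special structures [12]. It can cycle when $\|C\|_\infty=5/8$ [5]. It can also cycle on $Ax+\max(x,0)=b$ with $A$ symmetric positive definite [1].

Other kinds of algorithm reach further. Successive approximations converge linearly whenever $\rho(|C|)<1$ [13], and pivoting rules terminate when $\|C\|_\infty<1$ [3]. Smoothing Newton methods obtain global and fast local convergence by means of a line search [2, 4, 14]. A central difference is the derivative of a moving average, so (3) is a Jacobian smoothing method in the sense of [4] with the line search removed. Two further ideas are related to ours: the sufficiency of half the largest slope in the L-scheme [9], and gradient-dependent regularization of Newton's method in smooth convex minimization [10]. We know of no earlier global theorem for (3). Nor do we know of a locally superlinear iteration, made of one linear solve and a full step, previously proved to converge globally on either of our classes.

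Section 2 treats diagonally dominant systems, compares (3) with Newton's method and shows that the threshold is sharp. Section 3 treats symmetric monotone systems, and Section 4 contains the conclusions.

Throughout, the norm in (3) is any fixed $\ell_p$-norm, $1\le p\le\infty$, and the process stops if $F(y_n)=0$. Absolute values and inequalities between vectors or matrices are taken entrywise, and $\rho$ is the spectral radius. For $v>0$ we write $\|x\|_v=\max_i|x_i|/v_i$. Finally, $\operatorname{sat}(x)=\max\{-1,\min\{1,x\}\}$.

## 2 The iterative method (3) for diagonally dominant systems

We write one step of (3) as $y\mapsto\bar y$, where

$$h=tol\,\|F(y)\|,\qquad D=([y_j-h,y_j+h;f_{ij}])_{i,j},\qquad Dd=-\Phi(y),\qquad \bar y=y+d. \tag{5}$$

If $x^*$ solves (1), we put $e=y-x^*$ and $\bar e=\bar y-x^*$.

### 2.1 Global convergence

For a continuous function $f:\mathbb R\to\mathbb R$, define the set of *reflected slopes*

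$$R(f)=\big\{\,2[y-h,y+h;f]-[y,y+u;f]\ :\ y\in\mathbb R,\ 0<|u|\le h\,\big\}.$$

With $s_-=[y-h,y;f]$, $s_+=[y,y+h;f]$ and $s=[y,y+u;f]$, its elements are the numbers $s_-+s_+-s$. Taking $u=h$ shows that $R(f)$ contains every divided difference of $f$.

We call $f$ *convex–concave* if, for some $\xi\in[-\infty,\infty]$, it is convex to the left of $\xi$ and concave to the right. We call it *concave–convex* if $-f$ is convex–concave. Convex functions and concave functions belong to both classes. We call $f$ *admissible* if one of $f$ and $-f$ is either convex, or nondecreasing and convex–concave. Examples are $|x|$, $\max(x,0)$, $\tanh x$ and $\operatorname{sat}(x)$.

**Lemma 1.** *The following statements hold.*

1. *If $f$ is convex–concave, then $s_-+s_+-s\le\max\{s_-,s_+\}$. If $f$ is concave–convex, then $s_-+s_+-s\ge\min\{s_-,s_+\}$.*
2. *If $f$ is convex or concave, then $R(f)$ is contained in any interval that contains all divided differences of $f$.*
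3. *If $f$ is admissible with Lipschitz constant $L$, then $R(f)\subset[-L,L]$.*

*Proof.* Let $f$ be convex–concave. We must show that $s\ge\min\{s_-,s_+\}$. Replacing $f(x)$ by $-f(-x)$ preserves the class and interchanges $s_-$ and $s_+$, so we may assume $y\le\xi$. If $y+u\le\xi$, convexity gives $s\ge s_-$.

Otherwise $y\le\xi<y+u$. Put $s'=[\xi,y+u;f]$. If $y=\xi$, then $s'=s$. If $y<\xi$, then $s$ is a weighted mean of $[y,\xi;f]\ge s_-$ and $s'$. In both cases, either $s\ge s_-$ or $s'\le s$. Suppose $s'\le s$. By concavity, all divided differences of $f$ on $[y+u,\infty)$ are at most $s'$, and hence $s_+\le s$. This proves the first part of statement 1. The second part follows on applying it to $-f$.

Statement 2 follows from the two bounds together, and it gives statement 3 for convex and concave functions. If $f$ is nondecreasing and convex–concave, then $-L\le-s\le s_-+s_+-s\le L$. Since $R(-f)=-R(f)$, the proof is complete. □

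The next identity is the key to this section.

**Lemma 2.** *Suppose that $\Phi(x^*)=0$ and that the step (5) satisfies $\|d\|_\infty\le2h$. Then there are matrices $S$ and $T$, with $S_{ij},T_{ij}\in R(f_{ij})$, such that*

$$(S+T)\,\bar e+(S-T)\,e=0. \tag{6}$$

*Proof.* Let $z=y+d/2$, so that $|z_j-y_j|\le h$ for every $j$. Put

$$S_{ij}=[x_j^*,z_j;f_{ij}],\qquad T_{ij}=2D_{ij}-[y_j,z_j;f_{ij}],$$

where a divided difference with coincident nodes is replaced by $D_{ij}$. All these numbers lie in $R(f_{ij})$. By separability,

$$\Phi(z)=\Phi(y)+\tfrac12(2D-T)d=-\tfrac12Td,\qquad \Phi(z)=S(z-x^*).$$

Substituting $d=\bar e-e$ and $z-x^*=(\bar e+e)/2$ gives (6). □

We now impose the following condition.

**(I)** There is a nonsingular M-matrix $M$ such that $R(f_{ii})\subset[M_{ii},\infty)$ for all $i$, and $R(f_{ij})\subset[M_{ij},-M_{ij}]$ for $i\ne j$.

Thus the off-diagonal entries of $M$ are nonpositive, $M^{-1}\ge0$, and $Mv>0$ for some $v>0$. By Lemma 1, it is enough to check (I) for the ordinary divided differences, provided that the $f_{ii}$ are concave–convex and the other $f_{ij}$ are admissible. This includes the case where every $f_{ij}$ is convex or concave. We set

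$$\mu=\big\|\,M^{-1}|P^{-1}|\,\big\|_\infty .$$

**Theorem 3.** *Let $F$ have the form (4) and satisfy (I), and let $tol\ge\mu/2$. Then (1) has a unique solution $x^*$, and method (3) is well defined and converges to $x^*$ from every $y_0\in\mathbb R^m$. More precisely, for each $y_0$ and each $v>0$ with $Mv>0$ there is $\kappa<1$ such that*

$$\|y_{n+1}-x^*\|_v\le\kappa\,\|y_n-x^*\|_v,\qquad n\ge0. \tag{7}$$

*If $R(f_{ii})\subset[M_{ii},\beta_i]$ for all $i$, one can take*

$$\kappa=1-\min_i\frac{2\,(Mv)_i}{v_i\,(M_{ii}+\beta_i)}. \tag{8}$$

*Proof.* Any matrix $N$ with $N_{ij}\in R(f_{ij})$ satisfies $|Nw|\ge M|w|$, and therefore

$$|w|\le M^{-1}|Nw|\qquad\text{for all }w\in\mathbb R^m. \tag{9}$$

Since $\Phi(x)-\Phi(x')=N(x-x')$ for such a matrix, $\Phi$ is injective and has closed range. Its range is open by invariance of domain. Hence $\Phi$ is bijective, and $x^*$ exists and is unique.

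Applying (9) to $D$ shows that $D$ is invertible and that

$$\|d\|_\infty\le\mu\,\|F(y)\|_\infty\le2h.$$

So Lemma 2 applies. Assume $\bar e\neq0$ and choose $i$ with $|\bar e_i|=v_i\|\bar e\|_v$. Put $r_i=-\sum_{j\ne i}M_{ij}v_j/v_i$, so that $M_{ii}-r_i=(Mv)_i/v_i>0$. For $j\ne i$,

$$|S_{ij}+T_{ij}|+|S_{ij}-T_{ij}|=2\max\{|S_{ij}|,|T_{ij}|\}\le-2M_{ij}.$$

Let $\alpha$ and $\beta$ be the smaller and the larger of $S_{ii}$ and $T_{ii}$. Row $i$ of (6), divided by $v_i$, gives

$$(\alpha+\beta)\,\|\bar e\|_v\le(\beta-\alpha+2r_i)\max\{\|e\|_v,\|\bar e\|_v\}.$$

As $\alpha\ge M_{ii}>r_i$, we have $\beta-\alpha+2r_i<\alpha+\beta$. The maximum must therefore be $\|e\|_v$, and

$$\|\bar e\|_v\le\Big(1-\frac{2(\alpha-r_i)}{\alpha+\beta}\Big)\|e\|_v. \tag{10}$$

If $\beta\le\beta_i$, the factor in (10) is at most the number (8), because $(\alpha-r_i)/(\alpha+\beta_i)$ increases with $\alpha$.

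In the general case, (10) shows that the iterates are bounded, and so the widths $h_n$ are bounded. All nodes used in Lemma 2 then lie in one compact interval. If $\ell$ is a Lipschitz constant for all the $f_{ii}$ on that interval, then $\beta\le3\ell$ at every step. So (7) holds with $\beta_i=3\ell$ in (8). □

**Remark 4.** The lower bound on $tol$ was used only to ensure $\|d\|_\infty\le2h$, which can be tested. If $\mu$ is unknown, one may double $tol$ and repeat the step whenever the test fails. Starting from $tol_0<\mu/2$, this happens at most $\lceil\log_2(\mu/(2\,tol_0))\rceil$ times in the whole run, and (7) remains valid.

A large $tol$ does not affect the local order at regular points.

**Theorem 5.** *Suppose that the sequence (3) converges to a solution $x^*$ and that $\|D^{-1}\|_\infty\le\nu$ at every step. Suppose also that, for some $\delta>0$, each $f_{ij}$ has a derivative with Lipschitz constant $\gamma_{ij}$ on $[x_j^*-\delta,x_j^*+\delta]$. Put $\gamma=\max_i\sum_j\gamma_{ij}$. Then*

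$$\|\bar e\|_\infty\le\tfrac12\nu\gamma\,(\|e\|_\infty+h)\,\|e\|_\infty\qquad\text{whenever }\|e\|_\infty+h\le\delta. \tag{11}$$

*Hence the convergence is Q-quadratic. If every $f_{ij}$ is affine near $x_j^*$, the method reaches $x^*$ in finitely many steps.*

*Proof.* We have $D\bar e=De-(\Phi(y)-\Phi(x^*))$. Moreover,

$$|D_{ij}-f_{ij}'(y_j)|\le\tfrac12\gamma_{ij}h,\qquad |f_{ij}(y_j)-f_{ij}(x_j^*)-f_{ij}'(y_j)e_j|\le\tfrac12\gamma_{ij}e_j^2 .$$

These give (11). Finally, $h=O(\|e\|_\infty)$ because $F$ is locally Lipschitz, and in the affine case we may take $\gamma=0$. □

Under (I), inequality (9) allows $\nu=\|M^{-1}\|_\infty$. For fixed point equations, Theorem 3 gives exactly the classical error bound of successive approximations.

**Corollary 6.** *Let $F(x)=P(x-G(x))$ with $G_i(x)=\sum_jg_{ij}(x_j)$, where $g_{ij}$ is admissible with Lipschitz constant $L_{ij}$. Suppose that $\rho(L)<1$ and*

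$$tol\ge\tfrac12\big\|(I-L)^{-1}|P^{-1}|\big\|_\infty .$$

*Then method (3) converges from every $y_0$. For every $q\in(\rho(L),1)$ there is $v>0$ with $Lv\le qv$, and any such $v$ satisfies*

$$\|y_n-x^*\|_v\le q^n\|y_0-x^*\|_v,\qquad n\ge0 .$$

*Proof.* By Lemma 1, condition (I) holds with $M=I-L$ and $\beta_i=1+L_{ii}$. If $Lv\le qv$ with $v>0$ and $q<1$, then (8) gives $\kappa\le q$. For $q>\rho(L)$ one may take $v=(qI-L)^{-1}\mathbf 1$. □

The condition $\rho(L)<1$ cannot be weakened. If $\rho(L)\ge1$, put $C=L/\rho(L)\le L$. Then $x-C|x|=\mathbf 1$ has no solution, as one sees on multiplying by a nonnegative left Perron vector of $C$.

### 2.2 A comparative study with Newton's method

We now specialize to $F(x)=Ax-B|x|-b$ with $A$ invertible, and write $C=A^{-1}B$.

**Corollary 7.** *If $\rho(|C|)<1$ and $tol\ge\frac12\|(I-|C|)^{-1}|A^{-1}|\|_\infty$, then method (3) converges to the unique solution $x^*$ from every starting point. It terminates if $x^*$ has no zero component, which is the case for almost every $b$.*

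*In particular, let $A=I$ and $\|C\|_\infty\le q<1$, and use the maximum norm in (3). Then any $tol\ge\frac1{2(1-q)}$ is sufficient, and the method has reached $x^*$ after $n+1$ steps as soon as*

$$\big(1+(1+q)\,tol\big)\,q^n\,\|y_0-x^*\|_\infty\le\min_j|x_j^*|. \tag{12}$$

*Proof.* Apply Corollary 6 with $P=A$ and $L=|C|$, and Theorem 5 with $\gamma=0$ and $\delta=\min_j|x_j^*|$. The exceptional vectors $b$ form the image of the coordinate hyperplanes under a Lipschitz map, which is a null set. For the last statement, take $v=\mathbf 1$ and use $\mu\le1/(1-q)$ and $h\le(1+q)\,tol\,\|e\|_\infty$. □

As an illustration, take the example of [5]:

$$x-\tfrac58\Pi|x|=\mathbf 1,\qquad \Pi(x_1,x_2,x_3)=(x_3,x_1,x_2). \tag{13}$$

Its solution is $\frac83\mathbf 1$. Newton's method maps $y_0=\frac1{637}(-8,632,1032)$ to $\Pi y_0$, and so has a cycle of period three. Method (3) with $tol=4/3$ terminates from every starting point. From this $y_0$ it needs at most four steps, since (12) holds with $n=3$.

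Lemma 2 also applies in other norms. In the Euclidean norm, the next result has $1/\sqrt2$ in place of the bound $1/3$ given in [5] for Newton's method.

**Proposition 8.** *Let $1\le p<\infty$ and $q=\|C\|_p<2^{-1/p}$. Use the $\ell_p$-norm in (3), and let $tol\ge\|A^{-1}\|_p/(2(1-q))$. Then method (3) converges from every starting point, with*

$$\|\bar e\|_p\le q\,(1-q^p)^{-1/p}\,\|e\|_p .$$

*Proof.* The solution exists and is unique by the contraction principle. We have $D=I-C\Sigma$ with $\Sigma$ diagonal and $|\Sigma|\le I$. Hence

$$\|d\|_\infty\le\frac{\|A^{-1}\|_p\,\|F(y)\|_p}{1-q}\le2h.$$

The matrices constructed in Lemma 2 are $S=I-C\operatorname{diag}(\sigma)$ and $T=I-C\operatorname{diag}(\tau)$, where $|\sigma_j|,|\tau_j|\le1$ by Lemma 1. So (6) reads $\bar e=Cw$, with

$$|w_j|=\tfrac12\big|(\sigma_j+\tau_j)\bar e_j+(\sigma_j-\tau_j)e_j\big|\le\max\{|\bar e_j|,|e_j|\}.$$

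Therefore $\|\bar e\|_p^p\le q^p(\|\bar e\|_p^p+\|e\|_p^p)$. The resulting factor is less than one because $2q^p<1$. □

**Remark 9.** If the solution lies on a kink, the convergence may be only linear. Take $F(x)=x-q|x|$ with $0<q<1$, and suppose that $\sigma=1/((1-q)\,tol)<1$. Every $y>0$ is mapped to $q(1-\sigma)y/(1-q\sigma)$. This factor tends to $q$ as $tol\to\infty$, so the rate in Corollary 6 cannot be improved uniformly in $tol$.

### 2.3 On the accessibility

We first show that the threshold in Theorem 3 is sharp, already for a single equation.

**Theorem 10.** *Let $c>0$. Method (3) with $tol=c\mu$ converges from every starting point, for every system satisfying (I), if and only if $c\ge1/2$.*

*Moreover, for $9/10\le q<1$ there is a scalar equation $x-C|x|=b$ with $|C|=q$ on which the method with $tol=\frac1{2(1-q)}-2$ fails for an interval of starting points.*

*Proof.* Sufficiency is Theorem 3. For the converse, let $0<q<1$ and

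$$F(x)=x+q|x|-(1+q). \tag{14}$$

Here $x^*=1$, and (I) holds with $M=1-q$ and $\mu=1/(1-q)$. Suppose that $t=tol$ satisfies

$$4q(1-q)t^2-2(2q-1)t+1<0. \tag{15}$$

Then $2qt>2(2q-1)t>1$. Put $u=(1+q)/(1-q)$, so that $F(x)=(1-q)(x-u)$ for $x\le0$.

At $y=u$ we have $F(u)=2qu$ and $h=2qtu>u$, so $D=1+1/(2t)$. The next iterate is

$$w=(1-k)u,\qquad k=\frac{4qt}{2t+1}.$$

Inequality (15) is equivalent to $t(1-q)k<k-1$. Hence $w<0$, $|F(w)|=(1-q)ku$, and

$$w+t|F(w)|=\big(1-k+t(1-q)k\big)u<0 .$$

At $w$, and at every point near $w$, both nodes are therefore negative, and the next iterate is $u$. So an interval of starting points falls into the cycle $\{u,w\}$.

For $t=c/(1-q)$ with $0<c<1/2$, the left side of (15) equals

$$1+\frac{4qc^2-2(2q-1)c}{1-q},$$

which tends to $-\infty$ as $q\to1$. For $t=\frac1{2(1-q)}-2$ it equals $1-(4q-3)(4q-1)$, which is negative when $q\ge9/10$. □

For example, let $q=0.9$ in (14). The value $tol=2$ gives the cycle $\{19,-8.36\}$, while every $tol\ge5$ gives global convergence. Newton's method solves (14) in at most two steps. Thus an intermediate value of $tol$ can be worse than both extremes.

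Next, we show that the difference has to be central. For $\theta\in[-1,1]$, consider

$$y_{n+1}=y_n-[y_n-(1-\theta)h_n\mathbf 1,\ y_n+(1+\theta)h_n\mathbf 1;F]^{-1}F(y_n), \tag{16}$$

with $h_n$ as in (3). The values $\theta=\pm1$ give forward and backward differences.

**Theorem 11.** *Let $\theta\ne0$ and $1/(1+|\theta|)<q<1$. There is a system $x-C|x|=0$ in $\mathbb R^2$, with $\|C\|_\infty=q$, on which (16) diverges to infinity from an open set of starting points for every sufficiently large $tol$.*

*Proof.* Replacing $F(x)$ by $-F(-x)$ changes the sign of $\theta$, so we may assume $\theta>0$. Let

$$F(x)=(x_1+q|x_2|,\ x_2+q|x_1|).$$

Take $tol$ so large that $\eta=1/((1-q)\,tol)$ satisfies $\eta\le\theta^2$ and $\omega:=q(1+\theta-\eta)>1$. Since $\|F(y)\|\ge(1-q)\|y\|_\infty$, we have $|y_j|/h\le\eta$. The divided difference of $|\cdot|$ used in coordinate $j$ is $\sigma_j=\operatorname{sat}(\theta+y_j/h)$.

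Let $y=(-r,a)$ with $r>0$ and $0\le a\le(\theta+\eta)r$. Then

$$0\le\theta-\eta\le\sigma_1\le\theta\le\sigma_2\le\min\{1,\theta+\eta\}.$$

Writing $\bar y=(\bar a,-\bar r)$, the linear equations of the step are

$$\bar r=q(1+\sigma_1)r+q\sigma_1\bar a,\qquad \bar a=q\sigma_2\bar r-q(1-\sigma_2)a. \tag{17}$$

Eliminating $\bar r$ gives

$$(1-q^2\sigma_1\sigma_2)\,\bar a=q\big(q\sigma_2(1+\sigma_1)r-(1-\sigma_2)a\big)\ge q\big(\theta-(1-\theta)(\theta+\theta^2)\big)r\ge0 .$$

So $\bar a\ge0$. Then (17) gives $\bar r\ge\omega r$ and $\bar a\le(\theta+\eta)\bar r$. The system is symmetric in its two coordinates, so the argument can be repeated, and $\|y_n\|_\infty\ge\omega^nr$ for all $n$. □

**Remark 12.** The norm in (3) is also needed. Suppose that the nodes are $y\pm tol\,F(y)$, as in the central Steffensen method, and that derivatives are used in coordinates where the nodes coincide. With $q=\sqrt{5/8}$, write (13) as the contractive system

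$$x-qz=0,\qquad z-q\Pi|x|-q^{-1}\mathbf 1=0 .$$

If $x=qz$, the nodes coincide in every variable that enters nonlinearly. The step is then Newton's step, and it preserves $x=qz$. So the cycle of (13) persists for every $tol$.

**Remark 13.** Some condition on the shape of the $g_{ij}$ is needed in Corollary 6. Let $g(x)=x-2\operatorname{sat}(x)$, which has Lipschitz constant $1$, and let $F(x)=x-qg(x)$ with $1/3<q<1$. For $y\ge1$ we have $F(y)=(1-q)y+2q$ and $1-q\le D\le1-q+2q/h$. The continuous function $y+\bar y=2y-F(y)/D$ is positive for large $y$. If $tol$ is large, it is negative at $y=1$, because $(1+q)/(1-q)>2$. Hence $\bar y=-y$ for some $y>1$. Since $F$ is odd, this is a cycle.

## 3 The iterative method (3) for symmetric monotone systems

When the linear part is symmetric, diagonal dominance can be dropped. We consider the following condition on (4).

**(II)** $\Phi(x)=Ax+(g_1(x_1),\dots,g_m(x_m))$, where $A$ is symmetric positive definite with smallest eigenvalue $\lambda_1$, and every $g_j$ is nondecreasing and concave–convex.

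There is no restriction on the size of the $g_j$, and constant terms are included in them. Examples are $\max(x,0)$, $\min(x,0)$, $x^3$, $e^x$ and $\sinh x$. We set

$$\tilde\mu=\lambda_1^{-1}\max_{\|w\|=1}\|P^{-1}w\|_2,\qquad \|w\|_A^2=w^TAw.$$

### 3.1 Global convergence

**Theorem 14.** *Let $F$ have the form (4) and satisfy (II), and let $tol\ge\tilde\mu$. Then (1) has a unique solution $x^*$, and method (3) is well defined and converges to $x^*$, at least R-linearly, from every starting point. The conclusions of Theorem 5 hold under its smoothness hypotheses.*

*Proof.* The operator $\Phi$ is the gradient of

$$E(x)=\tfrac12\|x\|_A^2+\sum_j\int_0^{x_j}g_j(s)\,ds .$$

Since the $g_j$ are nondecreasing,

$$E(x)\ge E(y)+\Phi(y)^T(x-y)+\tfrac12\|x-y\|_A^2\qquad\text{for all }x,y. \tag{18}$$

So $E$ has bounded sublevel sets and a unique critical point $x^*$, which minimizes it. Using (18) once at $x^*$, and once with its right side minimized over $x$, we get

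$$\tfrac12\|y-x^*\|_A^2\le E(y)-E(x^*)\le\tfrac12\Phi(y)^TA^{-1}\Phi(y). \tag{19}$$

In (5) we have $D=A+\Sigma$, where $\Sigma=\operatorname{diag}(\sigma_j)$ and $\sigma_j=[y_j-h,y_j+h;g_j]\ge0$. Thus $\|D^{-1}\|_2\le1/\lambda_1$, and

$$\|d\|_\infty\le\tilde\mu\,\|F(y)\|\le h.$$

By Lemma 1, $R(g_j)\subset[0,\infty)$. This means that $[y_j,y_j+u;g_j]\le2\sigma_j$ whenever $0<|u|\le h$. Hence, for $0\le s\le1$,

$$d^T\Phi(y+sd)\le-d^T(A+\Sigma)d+s\,d^T(A+2\Sigma)d .$$

On integrating over $s$, the terms in $\Sigma$ cancel, and we obtain

$$E(\bar y)\le E(y)-\tfrac12\|d\|_A^2. \tag{20}$$

The iterates, and with them the widths $h_n$, are therefore bounded. So there is $\ell$ such that $\sigma_j\le\ell$ at every step. From

$$A^{-1/2}\Phi(y)=-\big(I+A^{-1/2}\Sigma A^{-1/2}\big)A^{1/2}d$$

we get $\Phi(y)^TA^{-1}\Phi(y)\le(1+\ell/\lambda_1)^2\|d\|_A^2$. Together with (19) and (20), this gives

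$$E(\bar y)-E(x^*)\le\big(1-(1+\ell/\lambda_1)^{-2}\big)\big(E(y)-E(x^*)\big).$$

The first inequality in (19) now yields R-linear convergence. Theorem 5 applies with $\nu=\sqrt m/\lambda_1$. □

Equation (14) satisfies (II) with $A=1-q$, $g_1(x)=2q\max(x,0)-(1+q)$ and $\tilde\mu=1/(1-q)$. So the threshold $\tilde\mu$ cannot be replaced by $c\tilde\mu$ for any $c<1/2$.

### 3.2 Applications

Let $A$ be symmetric positive definite, and use the Euclidean norm in (3). By Theorem 14, every $tol\ge1/\lambda_1$ gives global convergence for

$$Ax+\max(x,0)=b,$$

with finite termination if the solution has no zero component. Newton's method has a cycle of period three on an equation of this kind in $\mathbb R^3$ [1, Example 1].

The same conclusions hold for $Ax-|x|=b$ when $A$ is symmetric, $\lambda_1>1$ and $tol\ge1/(\lambda_1-1)$. Indeed, $Ax-|x|=(A-I)x+2\min(x,0)$.

Finally, the discretized integral equations of [7] are

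$$x-\mathbf 1-\lambda W H(x)=0,\qquad W=K\operatorname{diag}(w).$$

Here $H$ acts componentwise, the quadrature weights $w_j$ are positive, and $K$ is the symmetric positive definite matrix of values of the Green's function at the nodes. For $H(x)=|x|$, Corollary 7 applies whenever $|\lambda|\rho(W)<1$. For $H(x)=x^3$ and any $\lambda<0$, condition (II) holds with

$$P=K,\qquad A=K^{-1},\qquad g_j(x)=-\lambda w_jx^3-(K^{-1}\mathbf 1)_j .$$

In this case (3) converges globally and quadratically once $tol\ge\tilde\mu$, and $\tilde\mu$ does not depend on $\lambda$.

## 4 Conclusions

On separable systems satisfying (I) or (II), a large value of $tol$ makes method (3) globally convergent without damping or line search. The method keeps its quadratic order where the nonlinearities have Lipschitz derivatives, although it may be only linear at a kink. Under (I), the threshold $\mu/2$ is optimal, and the result depends on both the symmetry of the difference and the use of the residual norm.

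Two questions remain open. The best constant in Theorem 14 lies between $1/2$ and $1$, and we have not determined it. We also do not know whether a large $tol$ gives global convergence for every absolute value equation with $1/\sqrt2\le\|C\|_2<1$.

## References

[1] N. F. Armijo, Y. Bello-Cruz, and G. Haeser, "On the convergence of iterative schemes for solving a piecewise linear system of equations," arXiv:2206.06945.

[2] L. Caccetta, B. Qu, and G. Zhou, "A globally and quadratically convergent method for absolute value equations," *Comput. Optim. Appl.*, vol. 48, pp. 45–58, 2011.

[3] C. Chen and Y. Xia, "Linear flip complexity of the Gauss–Southwell rule for absolute value equations," arXiv:2609.12763.

[4] X. Chen, L. Qi, and D. Sun, "Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities," *Math. Comp.*, vol. 67, pp. 519–540, 1998.

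[5] A. Griewank, J.-U. Bernt, M. Radons, and T. Streubel, "Solving piecewise linear systems in abs-normal form," *Linear Algebra Appl.*, vol. 471, pp. 500–530, 2015.

[6] C.-H. Guo, "Comments on finite termination of the generalized Newton method for absolute value equations," arXiv:2401.12407.

[7] M. A. Hernández-Verón, Á. A. Magreñán, E. Martínez, and S. Singh, "An improvement of derivative-free point-to-point iterative processes with central divided differences," *Int. J. Nonlinear Sci. Numer. Simul.*, vol. 24, no. 7, pp. 2781–2799, 2023.

[8] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, and P. M. Pardalos, "An overview of absolute value equations: from theory to solution methods and challenges," arXiv:2404.06319.

[9] F. List and F. A. Radu, "A study on iterative methods for solving Richards' equation," *Comput. Geosci.*, vol. 20, pp. 341–353, 2016.

[10] K. Mishchenko, "Regularized Newton method with global $O(1/k^2)$ convergence," *SIAM J. Optim.*, vol. 33, pp. 1440–1462, 2023.

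[11] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, New York, Academic Press, 1970.

[12] M. Radons and S. M. Rump, "Convergence results for some piecewise linear solvers," arXiv:2012.02520.

[13] J. Rohn, V. Hooshyarbakhsh, and R. Farhadsefat, "An iterative method for solving absolute value equations and sufficient conditions for unique solvability," *Optim. Lett.*, vol. 8, pp. 35–44, 2014.

[14] S. Xu and L. Cao, "Smoothing Newton methods for evolving piecewise smooth systems arising from parabolic PDEs with hysteresis," arXiv:2511.22424.
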